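# Law-Invariant Risk-Constrained Resource Allocation with Finitely Many Actions has an Additive Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that risk-constrained nonconvex resource allocation can be solved globally, to any fixed additive accuracy, in time polynomial in both the number $N$ of risk constraints and the number $K$ of actions, even though its duality gap is positive in general. We assume services in $[0,1]$, law-invariant convex risk measures that are $\kappa$-Lipschitz on $\mathcal L_2$, and an oracle for the finite-dimensional concave part of the problem. From samples of the state, our algorithm finds with high probability a randomized policy that reaches the optimal utility and violates each risk constraint by at most $\varepsilon$. It runs in time $K^{O(\kappa^2/\varepsilon^2)}N\log^2N$, whatever the dimension and distribution of the state. For the conditional value-at-risk at level $\beta\le1/2$ and small $\varepsilon$, the exponent $O(1/(\beta\varepsilon^2))$ is optimal under the randomized Exponential Time Hypothesis. For the same risk measure, we show that alternating the Lagrangian dual over sufficiently many rounds closes the duality gap, at a rate independent of $N$. The algorithm extends to occupancy-based risk constraints in finite discounted Markov decision processes. The proofs combine a relative entropy potential with a random walk guided by Lagrange multipliers.

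**Notation:** We write $[N]=\{1,\dots,N\}$ and $(z)_+=\max\{z,0\}$. The probability simplex of $\mathbb R^N$ is $\Sigma_N$, and $\mathbf 1$ is the vector of ones. Vector inequalities are component-wise. Constants in $O(\cdot)$ are absolute.

## 1 Introduction and Problem Setting

Let $H$ be a random state with distribution $\mathrm P$ on a measurable space $\mathcal H$. After observing $H$, a controller selects an action $A$ from a set $\mathcal A$, and user $i\in[N]$ receives the service $f_i(A,H)$. A *policy* $q(a|h)$ is a conditional distribution of the action given the state. User $i$ evaluates it through a risk measure $\rho_i$, as

$$r_i(q)\triangleq-\rho_i\big(-f_i(A,H)\big),\qquad A\sim q(\cdot|H).$$

We study the program

$$\begin{array}{ll}\underset{x,\;q}{\text{maximize}}&g^o(x)\\ \text{subject to}&x\le r(q),\quad g(x)\ge0,\quad x\in\mathcal X,\end{array}\tag{RCP}$$

where $g^o$ and $g$ are concave and $\mathcal X\subseteq\mathbb R^N$ is convex. Its optimal value is $\mathsf P^*$, and $\mathsf P^*(\varepsilon)$ denotes the value when the risk constraints are relaxed to $x\le r(q)+\varepsilon\mathbf 1$. This is the problem of [Kalogerias, 2022], with randomized policies allowed alongside deterministic ones.

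The basic example is the conditional value-at-risk $\rho_i=\mathrm{CVaR}^{\beta_i}$, $\beta_i\in(0,1]$. If $f_i(A,H)\in[0,1]$ has distribution function $F_i$, then [Rockafellar and Uryasev, 2000]

$$r_i(q)=\max_{t\in[0,1]}\mathbb E\{u_i(t,f_i(A,H))\}=\int_0^1\Big(1-\frac{F_i(t)}{\beta_i}\Big)_+dt,\qquad u_i(t,z)\triangleq t-\frac{(t-z)_+}{\beta_i}.\tag{1}$$

Thus $r_i$ is *convex* in $q$, and the constraint $x_i\le r_i(q)$ remains nonconvex even after randomization.

When every $\rho_i$ is an expectation and $\mathrm P$ is nonatomic, the problem has zero duality gap under Slater's condition [Luo and Zhang, 2008, Ribeiro, 2012, Chamon et al., 2021]. It then reduces to a convex search over multipliers and a state-by-state search over actions. The aim of [Kalogerias, 2022] was to extend this reduction to risk constraints, but the zero duality gap asserted there does not hold in general. The revised version [Kalogerias and Pougkakiotis, 2026] gives a mean-CVaR counterexample. It proves strong duality for a different model, in which services are conditionally averaged before their risk is measured. This leaves open the question that motivated the duality theory: *can (RCP) itself be solved efficiently?*

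The methods we are aware of do not settle it.

- Fixing the $N$ thresholds in (1) makes the problem convex, but a grid over the thresholds has size exponential in $N$.
- Lee et al. [2025] treat the thresholds as variables in a nonconvex minimax problem and solve it by a local method.
- Enumerating sparse mixtures [Althöfer, 1994, Lipton et al., 2003] costs $K^{O(\varepsilon^{-2}\log N)}$ for $K$ actions, already with a single state.
- The scheme of Cheng et al. [2015] removes the factor $\log N$ for objectives that tolerate the corruption of a few coordinates. A system of constraints does not tolerate this.

We show that the number of users need not appear in the exponent at all, and we determine the order of the exponent for CVaR.

## 2 Lagrangian Duality

Let $\mathcal X_0\triangleq\{x\in\mathcal X\mid g(x)\ge0\}$. Dualizing the risk constraints gives

$$\mathsf D^*\triangleq\inf_{\lambda\ge0}\Big\{\chi(\lambda)+\sup_q\langle\lambda,r(q)\rangle\Big\},\qquad \chi(\lambda)\triangleq\sup_{x\in\mathcal X_0}\{g^o(x)-\langle\lambda,x\rangle\}.$$

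**Example 1 (A Positive Gap).** Take $\mathcal A=\{0,1\}$, $f=(a,1-a)$, $\rho_1=\mathrm{CVaR}^{1/2}$ and $\rho_2=\mathbb E$. Maximize $x_1$ over $x\in[-1,1]^2$ subject to $x_2\ge1/2$. If action $1$ has probability $m$, then $r=((2m-1)_+,1-m)$, so $\mathsf P^*=0$. The average of $r$ over $m=0$ and $m=1$ is $(1/2,1/2)$, so $\mathsf D^*\ge1/2$. The problem is strictly feasible and the range of $r$ is closed. For nonatomic $\mathrm P$, deterministic policies give the same range.

For CVaR constraints, (1) shows that $\mathsf D^*$ is the value of a game in which the multipliers are chosen first and the thresholds second. We will let this exchange be repeated. The *$L$-round dual* is

$$\mathsf D_L^*\triangleq\inf_{\lambda^1\ge0}\ \sup_{t^1\in[0,1]^N}\cdots\inf_{\lambda^L\ge0}\ \sup_{t^L\in[0,1]^N}\ \inf_{w\in\Sigma_L}\Big\{\sum_\ell w_\ell\chi(\lambda^\ell)+\mathbb E\Big\{\max_{a}\sum_{\ell,i}w_\ell\lambda_i^\ell\,u_i\big(t_i^\ell,f_i(a,H)\big)\Big\}\Big\}.\tag{2}$$

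Like the ordinary dual, it is finite-dimensional and separable across states, and $\mathsf D_1^*=\mathsf D^*$.

## 3 Main Results

**Assumption 1 (Standing Conditions).**

1. The functions $g^o$ and $g$ are finite and concave on $\mathbb R^N$, the set $\mathcal X$ is convex and compact, and $\mathcal X_0\neq\emptyset$.
2. The action set has $K\ge2$ elements, and $f:\mathcal A\times\mathcal H\to[0,1]^N$ is measurable.
3. Each $\rho_i$ is law-invariant, convex and $\kappa$-Lipschitz on the space $\mathcal L_2$ of a nonatomic probability space, where $\kappa\ge1$.

Condition (3) holds with $\kappa^2=1/\beta$ for $\mathrm{CVaR}^\beta$. It holds with $\kappa^2=1+c^2$ for the mean-absolute deviation with any weight $c\ge0$. It also holds with $\kappa^2=\gamma$ for every law-invariant coherent risk measure whose risk envelope is bounded by $\gamma$. Different users may have different risk measures.

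The algorithm may sample $H$, evaluate $f_i(a,h)$, and evaluate $\rho_i$ at finitely supported distributions. It accesses the utilities through the finite-dimensional concave program

$$V(y)\triangleq\max\{g^o(x)\mid x\in\mathcal X_0,\ x\le y\},\qquad\max\emptyset=-\infty.$$

A *price query* at $y$ returns a maximizer, if there is one, and a vector $\lambda\in\Sigma_N$ such that

$$\langle\lambda,x'\rangle\ge\langle\lambda,y\rangle\quad\text{for all }x'\in\mathcal X_0\text{ with }g^o(x')>V(y).\tag{3}$$

Such a vector always exists, because these $x'$ form a convex set disjoint from $y-\mathbb R_+^N$. For polyhedral data, $\lambda$ is a normalized Lagrange or Farkas multiplier of a linear program. For fixed requirements $\mathcal X=\{x\}$, it just points to a violated constraint.

**Theorem 1 (Global Solution in Polynomial Time).** *Let Assumption 1 hold, and let $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$. There is a randomized algorithm that returns a pair $(x,q)$ or reports infeasibility, and for which the following hold with probability at least $1-\alpha$:*

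1. *any returned pair satisfies $x\in\mathcal X$, $g(x)\ge0$ and $x\le r(q)+\varepsilon\mathbf 1$;*
2. *if (RCP) is feasible, a pair is returned and $g^o(x)\ge\mathsf P^*$.*

*The algorithm uses*

$$K^{O(\kappa^2/\varepsilon^2)}\,N\log^2(2N/\alpha)$$

*arithmetic operations, evaluations and price queries, and*

$$O\Big(\frac{\kappa^4}{\varepsilon^4}\log K\,\log\frac{2N\kappa}{\varepsilon}+\frac{\kappa^2}{\varepsilon^2}\log\frac1\alpha\Big)$$

*samples of $H$. The returned policy is defined on all of $\mathcal H$ and refers to the services of only $O(\kappa^2\varepsilon^{-2}\log K)$ users.*

Neither Slater's condition nor any regularity of $f$ or $\mathrm P$ is needed. The benchmark is $\mathsf P^*$ itself. Running the algorithm with $\rho_i+\varepsilon$ in place of $\rho_i$ gives an exactly feasible pair that is at least as good as every pair feasible with margin $\varepsilon$.

The same entropy mechanism repairs the duality theory for CVaR.

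**Theorem 2 (Alternation Closes the Duality Gap).** *Let Assumption 1 hold with $\rho_i=\mathrm{CVaR}^{\beta_i}$ and $\beta_i\ge\beta>0$. For every $N$, every $\varepsilon\in(0,1]$ and every $L\ge2\ln K/(\beta\varepsilon^2)$,*

$$\mathsf P^*\le\mathsf D_L^*\le\mathsf P^*(\varepsilon).$$

*In particular, $\mathsf D_L^*\to\mathsf P^*$ as $L\to\infty$.*

The *randomized Exponential Time Hypothesis* (ETH) [Impagliazzo and Paturi, 2001] states that, for some $s_0>0$, no bounded-error algorithm decides 3-SAT with $m$ variables in time $O(2^{s_0m})$. Under it, the exponent of Theorem 1 has the right order in both the accuracy and the CVaR level.

**Theorem 3 (Optimality of the Exponent).** *Under the randomized ETH, there is an absolute constant $c>0$ with the following property. Fix rational numbers $\beta\in(0,1/2]$ and $\varepsilon\in(0,1/500]$, and let every $\rho_i$ be $\mathrm{CVaR}^\beta$. No bounded-error algorithm running in time $\mathrm{poly}(N)\,K^{c/(\beta\varepsilon^2)}$ can distinguish, given $x$, between the two cases:*

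1. *some deterministic policy satisfies $r\ge x$;*
2. *no policy satisfies $r\ge x-\varepsilon\mathbf 1$.*

*This holds even when $\mathrm P$ is known and fixed, and it may be taken either finitely supported or nonatomic.*

Finally, consider a known finite Markov decision process with state space $\mathcal H$, a fixed initial distribution and discount factor $\omega\in[0,1)$. For a stationary policy $q$, define $r(q)$ by drawing $(H,A)$ from the normalized discounted occupancy measure of $q$. This is the risk-constrained model of Lee et al. [2025].

**Theorem 4 (Controlled Dynamics).** *In this model, let conditions (1) and (2) of Assumption 1 hold, and let each $\rho_i$ be law-invariant and $\gamma$-Lipschitz on $\mathcal L_1$, where $\gamma\ge1$. Then conclusions (1) and (2) of Theorem 1 can be achieved with probability at least $1-\alpha$, using*

$$K^{O(\gamma^2/((1-\omega)^2\varepsilon^2))}\,\mathrm{poly}(N,|\mathcal H|)\log(2/\alpha)$$

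*real arithmetic operations, exponentiations, evaluations and price queries.*

**Remark 1 (Deterministic Policies).** Suppose that $\mathrm P$ is nonatomic. By the theorem of Dvoretzky et al. [1951], any policy can be replaced by a deterministic one with the same expectations for finitely many given integrable functions of $(A,H)$.

Apply this to the level sets of finely quantized services. It follows that the policy in Theorem 1 has deterministic counterparts with arbitrarily close risks, although the algorithm does not construct them. Applying it to the functions in (1) shows that, for CVaR, randomization does not change $\mathsf P^*(\varepsilon)$. Hence Theorem 2 also holds for the deterministic problem.

**Remark 2 (Scope).** The constants in our exponents are large, and we have not optimized them. When $K$ is exponential in $N$, as in unrestricted power control, so is the running time. Theorem 3 shows that this cannot be avoided in general. Risk measures that are not law-invariant are not covered.

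Several ingredients of the proofs are classical. The entropy potential comes from multiplicative weights [Freund and Schapire, 1997]. Its use to imitate a target with few updates appears in [Trevisan et al., 2009, Hardt and Rothblum, 2010]. Guessing a short sequence of corrections toward an unknown solution is used in [Schöning, 1999, Bădoiu et al., 2002].

Our contribution is to make the *total cost of the guesses* proportional to the entropy. The multipliers select the user, which removes $N$ from the exponent. Randomizing over thresholds and scales removes a further factor $\log(1/\varepsilon)$.

## 4 Proof of Theorem 1

### 4.1 Preliminaries on Risks and Tail Probabilities

For $u,v\in[0,1]$, put

$$\theta(u)\triangleq\arcsin\sqrt u,\qquad \Delta(u,v)\triangleq|\theta(u)-\theta(v)|.$$

**Lemma 1 (Risk Controls Angles).** *Let $\rho$ satisfy condition (3) of Assumption 1. If $Z,Z'\in[0,1]$ have distribution functions $F,F'$, then*

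$$|\rho(-Z)-\rho(-Z')|\le2\kappa\int_0^1\Delta\big(F(t),F'(t)\big)\,dt.\tag{4}$$

*Proof of Lemma 1.* The convex functional $Z\mapsto\rho(-Z)$ has a subgradient $\zeta$ at $Z$, with $\|\zeta\|_2\le\kappa$. Let $z,Q,Q'$ be the quantile functions of $\zeta,Z,Z'$. By law invariance we may take $Z'$ comonotone with $\zeta$. The Hardy–Littlewood inequality gives $\mathbb E\{\zeta Z\}\le\int zQ$. Since $Q(v)=\int_0^1\mathbb 1\{F(t)<v\}\,dt$, and likewise for $Q'$,

$$\rho(-Z')-\rho(-Z)\ge\int_0^1z(v)\big(Q'(v)-Q(v)\big)\,dv=\int_0^1\!\int_{F'(t)}^{F(t)}z(v)\,dv\,dt.$$

As $z$ is nondecreasing, $z(v)^2\min\{v,1-v\}\le\kappa^2$. Therefore $|z(v)|\le\kappa/\sqrt{v(1-v)}=2\kappa\theta'(v)$. This proves one side of (4), and the other follows by symmetry. ∎

Inequality (4) is the only property of the risk measures that the proof uses.

We also need a concentration bound. Let $\bar u$ be the average of $n$ independent copies of a $[0,1]$-valued variable with mean $u$. Hoeffding [1963, Theorem 1] bounds the probability that $\bar u$ reaches or passes $v$, on either side of $u$, by $e^{-n\,\mathrm{kl}(v\|u)}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy. By Jensen's inequality,

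$$\mathrm{kl}(v\|u)\ge-2\ln\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big)=-2\ln\cos\Delta(u,v)\ge\Delta(u,v)^2.$$

Consequently,

$$\Pr\{\Delta(\bar u,u)>\delta\}\le2e^{-n\delta^2}.\tag{5}$$

### 4.2 The Algorithm

Set

$$\delta=\frac{\varepsilon}{16\kappa},\qquad M=\lceil2/\delta\rceil,\qquad T=\lceil10\,\delta^{-2}\ln K\rceil,\qquad R=\lceil4^T\ln(2/\alpha)\rceil.$$

Round the services to $\tilde f_i=\lfloor Mf_i\rfloor/M$, and let $\mathcal T=\{0,1/M,\dots,(M-1)/M\}$. Draw $n$ samples of $H$, with $n$ specified in Section 4.4, and let $\hat{\mathrm P}$ be their empirical distribution. For a policy $q$, let $\hat F_i^q$ be the distribution function of $\tilde f_i(A,H)$ when $H\sim\hat{\mathrm P}$. Let $\hat r_i(q)$ be the corresponding value of $-\rho_i(-\,\cdot\,)$.

A *run* starts from the uniform policy and performs the following iteration $T+1$ times.

1. **Price.** Make a price query at $y=\hat r(q)+12\kappa\delta\mathbf 1$, obtaining $\lambda$. If it returns a maximizer $x$, record $(x,q)$.
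2. **Guess.** Independently draw a user $i\sim\lambda$, a uniform threshold $t\in\mathcal T$, a uniform sign $\sigma\in\{\pm1\}$, and an integer $j\ge0$ with probability $2^{-j-1}$.
3. **Tilt.** Put $u=\hat F_i^q(t)$, $s=2^j\delta$ and $m=\max\{s,\sqrt{u(1-u)}\}$. Let $\xi$ be the integer power of two in $(s/(4m),\,s/(2m)]$. Multiply $q(a|h)$ by $(1+\xi)^\sigma$ whenever $\tilde f_i(a,h)\le t$, and renormalize for each $h$.

The algorithm performs $R$ independent runs on the same sample. It returns the recorded pair with the largest $g^o(x)$, or reports infeasibility if nothing was recorded. A policy is stored as its list of tilts, so it is defined at every state.

### 4.3 Core of the Proof: Guesses are Paid for by Entropy

Fix the sample and a comparison policy $q^*$, and define

$$\Psi(q)\triangleq\mathbb E_{\hat{\mathrm P}}\big\{\mathrm{KL}\big(q^*(\cdot|H)\,\|\,q(\cdot|H)\big)\big\}\ge0.$$

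At the uniform policy, $\Psi\le\ln K$.

**Lemma 2 (One Correct Tilt).** *In step 3, let $u^*=\hat F_i^{q^*}(t)$. If $\Delta(u,u^*)\ge2s$ and $\sigma$ is the sign of $u^*-u$, then the tilt decreases $\Psi$ by at least $s^2/10$.*

*Proof of Lemma 2.* Write $\theta=\theta(u)$, $\theta^*=\theta(u^*)$ and $\Delta=|\theta-\theta^*|$. Then

$$|u^*-u|=\sin\Delta\,\sin(\theta+\theta^*).$$

We have $\sin\Delta\ge\Delta/2\ge s$. Moreover,

$$\sin(\theta+\theta^*)=\sin\theta\cos\theta^*+\cos\theta\sin\theta^*$$

is at least $\sin\Delta$, and also at least $\sin\theta\cos\theta=\sqrt{u(1-u)}$. Hence $|u^*-u|\ge sm$.

Let $\eta=\ln(1+\xi)$. Since $\xi\le1/2$, we have $4\xi/5\le\eta\le\xi$. Let $b(h)$ be the $q(\cdot|h)$-probability of $\{\tilde f_i(\cdot,h)\le t\}$, so that $\mathbb E_{\hat{\mathrm P}}\{b\}=u$. By Jensen's inequality, the decrease in $\Psi$ satisfies

$$\sigma\eta u^*-\mathbb E_{\hat{\mathrm P}}\big\{\ln\big(1+(e^{\sigma\eta}-1)b\big)\big\}\ge\sigma\eta u^*-\ln\big(1+(e^{\sigma\eta}-1)u\big).$$

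Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to a centered Bernoulli variable. It shows that the last logarithm is at most $\sigma\eta u+\eta^2u(1-u)$. The decrease is therefore at least

$$\eta\,(sm-\eta m^2)\ge\frac{\eta sm}{2}\ge\frac45\cdot\frac{s}{4m}\cdot\frac{sm}{2}=\frac{s^2}{10}.\qquad∎$$

The next lemma is stated for a general potential, since it will be used twice.

**Lemma 3 (Random Walk).** *Consider a Markov chain on policies, a potential $\Phi\ge0$, and a set of policies called winning. Each step draws a pair $(i,t)$ from a distribution that may depend on the current policy, and independently draws $\sigma$ and $j$ as in step 2. Suppose that, at every policy that is not winning, there is a function $\Delta(i,t)\ge0$ such that:*

1. *$\mathbb E\{\Delta(i,t)\}\ge4\delta$;*
2. *whenever $\Delta(i,t)\ge2^{j+1}\delta$, one of the two signs decreases $\Phi$ by at least $4^j$.*

*If $T\ge0$ is an integer and $\Phi(q)\le T$, then the chain started at $q$ visits a winning policy within $T$ steps with probability at least $4^{-\Phi(q)}$.*

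*Proof of Lemma 3.* We use induction on $T$. There is nothing to prove if $q$ is winning. Otherwise, put $p_j=\Pr\{\Delta\ge2^{j+1}\delta\}$. Pointwise,

$$\Delta\le2\delta+\sum_{j\ge0}2^{j+1}\delta\,\mathbb 1\{\Delta\ge2^{j+1}\delta\},$$

so hypothesis (1) gives $\sum_j2^jp_j\ge1$. In particular, some step decreases $\Phi$ by at least $1$. Thus $\Phi(q)\ge1$, which settles the case $T=0$.

For each $j$, with probability at least $2^{-j-2}p_j$ the step draws that $j$ and leads to a policy with potential at most $\Phi(q)-4^j\le T-1$. These events are disjoint. By induction, the probability of visiting a winning policy is at least

$$\sum_j2^{-j-2}p_j\,4^{-\Phi(q)+4^j}=4^{-\Phi(q)}\sum_j2^jp_j\,4^{\,4^j-j-1}\ge4^{-\Phi(q)},$$

because $4^j\ge j+1$. ∎

### 4.4 From the Sample to the Original Problem

Every $\xi$ used by the algorithm is a power of two in $[\delta/2,1/2]$, and there are at most $1/\delta$ of these. All queried policies therefore lie in a set $\mathcal G$ that does not depend on the sample, with

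$$|\mathcal G|\le(1+2NM/\delta)^T.$$

Choose

$$n=\big\lceil\delta^{-2}\ln\big(4NM(|\mathcal G|+1)/\alpha\big)\big\rceil,$$

using the displayed bound for $|\mathcal G|$. This has the order stated in Theorem 1.

Fix a feasible pair $(x^*,q^*)$. If there is none, omit $q^*$ below. Apply (5) and a union bound over $q\in\mathcal G\cup\{q^*\}$, $i\in[N]$ and $t\in\mathcal T$. With probability at least $1-\alpha/2$, every $\hat F_i^q(t)$ is within $\Delta$-distance $\delta$ of its expectation.

Rounding has an equally small effect. If $F$ and $\tilde F$ are the distribution functions before and after rounding, then $F(t)\le\tilde F(t)\le F(t+1/M)$. Thus

$$\int_0^1\Delta\big(F(t),\tilde F(t)\big)\,dt\le\frac{\pi}{2M}\le\delta.$$

On the event above, Lemma 1 gives

$$\|\hat r(q)-r(q)\|_\infty\le4\kappa\delta\qquad\text{for all }q\in\mathcal G\cup\{q^*\}.\tag{6}$$

Condition on such a sample. Every recorded pair has $x\in\mathcal X_0$ and

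$$x\le\hat r(q)+12\kappa\delta\mathbf 1\le r(q)+\varepsilon\mathbf 1.$$

This proves conclusion (1).

Call $q$ *winning* if $V(\hat r(q)+12\kappa\delta\mathbf 1)\ge g^o(x^*)$. If $q$ is not winning, then (3) applies to $x'=x^*$. By (6), $x^*\le\hat r(q^*)+4\kappa\delta\mathbf 1$, and so

$$\langle\lambda,\hat r(q^*)-\hat r(q)\rangle\ge8\kappa\delta.$$

The functions $\hat F_i^q$ are constant between consecutive grid points. Lemma 1 therefore implies

$$\mathbb E_{i\sim\lambda,\ t\sim\mathrm{Unif}(\mathcal T)}\big\{\Delta\big(\hat F_i^q(t),\hat F_i^{q^*}(t)\big)\big\}\ge4\delta.$$

This is hypothesis (1) of Lemma 3. Lemma 2 supplies hypothesis (2) for $\Phi=10\Psi/\delta^2$, whose initial value is at most $T$.

Each run thus queries a winning policy with probability at least $4^{-T}$. All $R$ runs miss with probability at most $\alpha/2$. Altogether, with probability at least $1-\alpha$, the output satisfies conclusion (1) and $g^o(x)\ge g^o(x^*)$.

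Now let $g^o(x^*)$ increase to $\mathsf P^*$ along feasible pairs. The corresponding events for the output decrease, so their intersection also has probability at least $1-\alpha$. This proves conclusion (2).

One iteration takes $O(N(nK+M))$ operations and service evaluations, $N$ risk evaluations and one price query. There are $R(T+1)$ iterations, and $4^T=K^{O(\kappa^2/\varepsilon^2)}$. The stated cost follows. Each queried policy consists of at most $T$ tilts, so it refers to at most $T$ users. ∎

## 5 Proof of Theorem 2

**Lower bound.** Let $(x,q)$ be feasible. In every round of (2), let the maximizing player choose the thresholds that attain (1) for $q$. The maximum over actions is at least the average under $q$. The payoff is therefore at least

$$\sum_\ell w_\ell\big(g^o(x)+\langle\lambda^\ell,r(q)-x\rangle\big)\ge g^o(x).$$

**Upper bound.** Fix $v>\mathsf P^*(\varepsilon)$ and put $\eta=\beta\varepsilon$. We give a strategy for the minimizing player. For each completed round $k$, write $\bar\lambda^k=\lambda^k/\|\lambda^k\|_1$ and

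$$\tau_k=\langle\bar\lambda^k,t^k\rangle\in[0,1],\qquad d_k(a,h)=\sum_i\bar\lambda_i^k\,\frac{(t_i^k-f_i(a,h))_+}{\beta_i}\in[0,1/\beta].$$

In round $\ell$, form the policy

$$q_\ell(a|h)\propto\exp\Big(-\eta\sum_{k<\ell}d_k(a,h)\Big).$$

Since $\mathcal X_0$ is convex and compact, the minimax theorem gives $V(y)=\inf_{\lambda\ge0}\{\chi(\lambda)+\langle\lambda,y\rangle\}$. Also, $V(r(q_\ell)+\varepsilon\mathbf 1)\le\mathsf P^*(\varepsilon)<v$. The player can therefore choose $\lambda^\ell\ge0$ with

$$\chi(\lambda^\ell)+\langle\lambda^\ell,r(q_\ell)+\varepsilon\mathbf 1\rangle<v.\tag{7}$$

By continuity of $\chi$, it can be chosen nonzero.

For $0\le z\le\varepsilon$ we have $e^{-z}\le1-(1-\varepsilon/2)z$. Telescoping the logarithms of the normalizing constants of the $q_\ell$ gives, for every $h$,

$$\min_a\sum_\ell d_\ell(a,h)\ge(1-\varepsilon/2)\sum_\ell\sum_aq_\ell(a|h)\,d_\ell(a,h)-\frac{\ln K}{\eta}.$$

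By (1), whichever thresholds are chosen, $\tau_\ell-\mathbb E_{q_\ell}\{d_\ell\}\le\langle\bar\lambda^\ell,r(q_\ell)\rangle$. Using $r\ge0$, $\tau_\ell\le1$ and $\ln K/\eta\le L\varepsilon/2$, we obtain

$$\mathbb E\Big\{\max_a\sum_\ell\big(\tau_\ell-d_\ell(a,H)\big)\Big\}\le\sum_\ell\big(\langle\bar\lambda^\ell,r(q_\ell)\rangle+\varepsilon\big).\tag{8}$$

Finally, choose $w_\ell=W/\|\lambda^\ell\|_1$, where $W$ normalizes the weights. The expectation in (2) is $W$ times the left side of (8). The payoff is therefore at most the $w$-average of the left sides of (7), which is less than $v$. Thus $\mathsf D_L^*\le\mathsf P^*(\varepsilon)$.

**The limit.** The policies form a weakly\* compact subset of $\mathcal L_\infty(\mathrm P,\mathbb R^K)$. By (1), each $r_i$ is a maximum of weakly\* continuous functions that are uniformly Lipschitz in $t\in[0,1]$. Hence $r_i$ is weakly\* continuous. Together with the compactness of $\mathcal X_0$, this gives $\mathsf P^*(\varepsilon)\downarrow\mathsf P^*$ as $\varepsilon\downarrow0$. ∎

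## 6 Proof of Theorem 3

We encode $\Omega(\beta^{-1}\varepsilon^{-2}\log K)$ Boolean variables in a policy. The factor $\varepsilon^{-2}$ comes from majority encoding, as in classical random access codes [Ambainis et al., 2008].

### 6.1 States and Actions

Let $C=\lceil1/\beta\rceil$ and $p=1/(4C)$, so that $\beta/8\le p\le\beta/4$. Let $b$ be the largest odd integer not exceeding $(500\varepsilon)^{-2}$. Then $b\ge(500\varepsilon)^{-2}/3$.

The state consists of a *region* and an independent uniform vector $h\in\{\pm1\}^b$. The regions are:

- $C$ pairs of twin regions $c,c'$, each of probability $p$;
- a *padding* region of probability $\beta-3p/2$;
- one further region carrying the remaining probability, which is nonnegative because $\beta\le1/2$.

An independent uniform coordinate may be appended to make $\mathrm P$ nonatomic. This has no effect on the argument.

Take a 3-SAT formula with $m$ variables and three literals per clause, repetitions allowed. Put $k=\lceil m/(Cb)\rceil$ and $\mathcal A=\{\pm1\}^k$. Label the variables by distinct triples $w=(c,\ell,v)\in[C]\times[k]\times[b]$. For any policy, define the biases

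$$\mu_w=\mathbb E\{A_\ell h_v\mid\text{region }c\},\qquad\mu'_w=\mathbb E\{A_\ell h_v\mid\text{region }c'\}.$$

Let $\tau=\mathbb E|h_1+\dots+h_b|/b$. The second and fourth moments of the sum, together with Hölder's inequality, give

$$\tau\ge(3b)^{-1/2}>240\,\varepsilon.$$

Every assignment $(s_w)$ of signs is encoded by a deterministic policy. Give unused labels arbitrary signs, and in regions $c$ and $c'$ choose

$$A_\ell=\operatorname{sign}\sum_vs_{(c,\ell,v)}h_v.$$

By symmetry, this policy has $\mu_w=\mu'_w=\tau s_w$.

### 6.2 Two Kinds of Users

Put $\nu=p/(6\beta)\ge1/48$.

*Linear users.* Take at most three biases $\mu_{(e)}$ and signs $\sigma_e$. Let $Y_e$ be the product $A_\ell h_v$ that defines $\mu_{(e)}$, and let $I_e$ be the indicator of its region. Consider the service

$$f=1-\frac16\sum_eI_e\,(1-\sigma_eY_e)\in[0,1].$$

It equals $1$ outside an event of probability at most $3p\le\beta$. By (1),

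$$r=1-\frac{\mathbb E\{1-f\}}{\beta}=\text{const}+\nu\sum_e\sigma_e\mu_{(e)}.$$

*Nonlinear users.* For $w=(c,\ell,v)$, write $Y=A_\ell h_v$ and define the service as follows.

- In region $c$, it is $0$ if $Y=-1$ and $1/3$ otherwise.
- In region $c'$, it is $1$ if $Y=-1$ and $1/3$ otherwise.
- It is $1/3$ in the padding region, and $1$ elsewhere.

Its distribution function equals $p(1-\mu_w)/2\le\beta$ on $[0,1/3)$, and $\beta+p\mu'_w/2$ on $[1/3,1)$. By (1),

$$r=\text{const}+\nu\big(\mu_w+2(-\mu'_w)_+\big).$$

Both constants are explicit rational numbers that do not depend on the policy.

### 6.3 The Reduction

With these users, choose the requirements $x$ so that $r\ge x$ expresses

$$\mu_w+2(-\mu'_w)_+\ge\tau,\qquad\mu'_w-\mu_w\ge0\qquad\text{for each variable }w,\tag{9}$$

$$\sigma_1\mu_{w_1}+\sigma_2\mu_{w_2}+\sigma_3\mu_{w_3}\ge-\tau\qquad\text{for each clause},\tag{10}$$

where the $\sigma_e$ are the signs of the literals in the clause. The encoding of a satisfying assignment meets (9) and (10).

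Conversely, suppose that some policy has $r\ge x-\varepsilon\mathbf 1$. It then meets (9) and (10) up to the error

$$e_0=\varepsilon/\nu\le48\varepsilon<\tau/5.$$

The second inequality in (9) gives $(-\mu'_w)_+\le(-\mu_w)_++e_0$. The first then gives $|\mu_w|\ge\tau-3e_0>0$.

Assign to each variable the sign of $\mu_w$. For an unsatisfied clause, the left side of (10) would be at most $-3(\tau-3e_0)<-\tau-e_0$, which is impossible. Hence the formula is satisfiable.

There are $N=O(m^3)$ users, each service is computable in time polynomial in $m$, and $K=2^k$. For fixed $\beta$ and $\varepsilon$, an algorithm as in the theorem would therefore decide 3-SAT in time

$$\mathrm{poly}(m)\,2^{cm/(\beta\varepsilon^2Cb)}\le\mathrm{poly}(m)\,2^{750000\,cm}.$$

For $c=s_0/10^6$, this contradicts the randomized ETH. ∎

## 7 Proof of Theorem 4

Let $d^q$ be the normalized occupancy measure of $q$, and let $F_i^q$ be the distribution function of $f_i$ under $d^q$. Coupling by quantiles and using the Lipschitz condition,

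$$|r_i(q)-r_i(q')|\le\gamma\int_0^1|F_i^q(t)-F_i^{q'}(t)|\,dt.\tag{11}$$

Put $\delta=\varepsilon/(4\gamma)$ and $T=\lceil(1-\omega)^{-2}\delta^{-2}\ln K\rceil$. Run the algorithm of Section 4.2 without sampling or rounding. Query at $r(q)+\varepsilon\mathbf 1$, and draw $t$ uniformly from $[0,1]$. Replace the tilt by

$$q(a|h)\ \leftarrow\ \frac{q(a|h)\,e^{\eta Q(h,a)}}{\sum_{a'}q(a'|h)\,e^{\eta Q(h,a')}},\qquad\eta=\sigma(1-\omega)2^j\delta.$$

Here $Q\in[0,1]$ is the action-value function of $q$ for the reward $(1-\omega)\mathbb 1\{f_i\le t\}$. Both $Q$ and $d^q$ are obtained by solving linear systems. This tilt is the natural policy gradient step, and we use its usual potential [Agarwal et al., 2021].

Fix a feasible pair $(x^*,q^*)$, and define $\Psi$ as in Section 4.3, with the state drawn from $d^{q^*}$. The performance difference identity [Kakade and Langford, 2002] states that

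$$\mathbb E_{d^{q^*}}\Big\{Q(H,A)-\sum_aq(a|H)Q(H,a)\Big\}=(1-\omega)\big(F_i^{q^*}(t)-F_i^q(t)\big).$$

By Hoeffding's lemma, the tilt therefore decreases $\Psi$ by at least

$$\eta(1-\omega)\big(F_i^{q^*}(t)-F_i^q(t)\big)-\eta^2/8.$$

Take $\Delta(i,t)=|F_i^{q^*}(t)-F_i^q(t)|$ and $\Phi=\Psi/((1-\omega)\delta)^2$. If $\Delta\ge2^{j+1}\delta$ and the sign is correct, then $\Phi$ decreases by at least $4^j$.

Call $q$ winning if $V(r(q)+\varepsilon\mathbf 1)\ge g^o(x^*)$. At any other policy, (3) and (11) give $\mathbb E\{\Delta\}\ge\varepsilon/\gamma=4\delta$. By Lemma 3, each run queries a winning policy with probability at least $4^{-T}$. Repetition and passage to $\mathsf P^*$ are as in Section 4.4. ∎
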